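# What Is an Archive of Experiments Worth? Minimax Rates When Incrementality Is Simple in Offers and Customers Separately

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling past experiments is usually justified by a compact model that all offers share. We ask what pooling is worth when the treatment effect is simple only in one argument at a time. The effect belongs to a known class with pseudo-dimension $d_X$ across customers for each offer, and $d_Z$ across offers for each customer. The firm has $K$ randomized experiments with $N$ customers each and bounded outcomes. Offer–pool pairs are i.i.d., and each eligible pool covers a share of at least $\rho$ of a known customer population.

We determine the minimax mean squared error, in the worst case over such classes, up to constant factors. Suppose that $a=d_Z/(\rho K)$ and $b=d_X/N$ are below one, and ignore logarithms and the noise scale. An isolated experiment then has error $b$, whereas the archive gives $\min\{b,\sqrt{ab}\}$ on tested offers and $\max\{a,\sqrt{ab}\}$ on untested ones. Lost targeting profit, which we determine up to logarithms, is $\sqrt b$ in isolation, $\sqrt{ab}$ on tested offers, and $\max\{a,\sqrt{ab}\}$ on untested ones. Pooled least squares can miss these gains however large $K$ is.

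**Keywords:** Heterogeneous Treatment Effects, Field Experiments, Targeting, Multi-task Learning, Minimax Rates

## 1 Introduction

A firm that tests promotions one at a time accumulates an archive of experiments. Huang, Ascarza, and Israeli (2025), hereafter HAI, use such an archive to estimate the *conditional incrementality function* (CIF) $\tau(z,x)$, the effect of an offer with design $z$ on a customer with covariates $x$. In their 362 experiments, a pooled model targets better than separate models do. It does so even for offers that it has never seen.

Their guarantee for pooling requires the whole function $\tau(\cdot,\cdot)$ to come from a class of low complexity. Managers may be willing to assume much less. They may believe that, for a given offer, customers differ in a simple way, and that a given customer responds to offer design in a simple way.

These two beliefs do not add up to a simple joint model. Suppose that customer $x$ responds whenever the discount $z$ reaches a reservation level $t(x)$, where $t$ is an unknown nondecreasing function. With either argument fixed, this is a model with one threshold. Jointly, it has as many free parameters as there are customer types.

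This paper asks what an archive is worth under these weaker beliefs. We keep three features of HAI's setting: each experiment tests a single offer, each offer is restricted to its own eligible pool, and the firm cares about both tested and untested offers. We assume that offers and pools are sampled i.i.d., outcomes are bounded, and the firm knows the model class and its customer population.

The answer depends on two ratios. The ratio $a$ compares complexity across offers with the number of experiments for which a customer is eligible. The ratio $b$ compares complexity across customers with the information in one experiment. Table 1 summarizes the results, which are worst-case rates over classes.

**Table 1: Minimax Rates with No Bound on Joint Complexity**

| | Isolated experiment | Archive, tested offer | Archive, untested offer |
|---|---|---|---|
| Mean squared error | $b$ | $\min\{b,\sqrt{ab}\}$ | $\max\{a,\sqrt{ab}\}$ |
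| Lost profit | $\sqrt b$ | $\sqrt{ab}$ | $\max\{a,\sqrt{ab}\}$ |

*Note.* Here $a,b\le1$ and logarithms are suppressed. Theorem 1 gives the first row up to constants, including its logarithms. Theorem 2 gives the second row up to logarithms.

Methodologically, we give matching upper and lower bounds on estimation error for all archive sizes, pool sizes, noise levels, and complexities. The bounds also allow a limit on joint complexity, so they show what a compact shared model adds. The main step carries estimates from some offers to others, one customer at a time. This step both predicts untested offers and limits the number of distinguishable CIFs.

Managerially, the results have three implications. First, without a bound on joint complexity, pooling improves the order of the error on tested offers exactly when the archive alone beats an offer's own experiment. Second, a compact shared model can matter greatly for estimation and hardly at all for targeting. Third, how the data are pooled matters, because least squares over the full class may gain nothing from additional experiments.

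Section 2 discusses earlier work. Section 3 presents the model and procedures, Section 4 states the results, and Section 5 concludes. All proofs are in the Web Appendix.

## 2 Related Literature

The paper relates to three streams of research.

First, it builds on work on heterogeneous treatment effects. For a single treatment, Kennedy (2023) analyzes regression on doubly robust scores, and Kitagawa and Tetenov (2018) establish the $\sqrt{d_X/N}$ rate for targeting. Timoshenko et al. (2020) and Yao et al. (2022) combine experiments through low-rank structure. Nilforoshan et al. (2023) and HAI predict the effects of new interventions, with upper bounds based on the complexity of a joint model. Our bounds remain informative when that complexity is unlimited, and they come with lower bounds.

Second, it relates to multi-task learning. The bounds of Maurer et al. (2016) and Tripuraneni et al. (2020) spread the cost of a shared representation over tasks, but retain a task-specific term that does not fall with $K$. Dwork et al. (2025) count the domains needed to learn one classifier that performs acceptably on most domains. In our model the response changes with an observed description of the task, and the error vanishes as $K$ grows even when $N=1$.

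Third, and closest mathematically, several papers measure the complexity of a class on a product space along one coordinate at a time. Livni and Mansour (2019) and Coregliano and Malliaris (2024) show that this notion governs estimation and learning under product sampling. Coregliano and Malliaris (2025) show that it is equivalent to bounded packing numbers under product measures. Holzman et al. (2026) characterize uniform estimation from i.i.d. points under weak dependence between coordinates, with a gap between their general upper and lower bounds. They also show, using permutation graphs, that empirical means can fail.

The complexity notion, the passage from learning to packing, and the permutation example come from this stream. Those papers concern events or finitely many labels. We obtain sharp rates for noisy real-valued effects, with two sample sizes, two complexities, and pools that depend on the offer.

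Estimation over finite nets is classical (see Yang and Barron 1999), as is the possible suboptimality of least squares on large classes (Birgé and Massart 1993). A square-root rate is also known for the particular class of monotone matrices (Chatterjee et al. 2018).

## 3 Model

### 3.1 Problem Setup

Let $\mathcal Z$ and $\mathcal X$ be finite sets of offer designs and customer types. No bound depends on their sizes. The firm knows the distribution $P$ of customer types.

A *campaign* is a pair $\omega=(z,S)$ consisting of an offer and an eligible pool $S\subseteq\mathcal X$. Write $P_S=P(\cdot\mid S)$.

**Assumption 1 (Campaigns).** *The campaigns $\omega_k=(Z_k,S_k)$, $k=0,\dots,K$, are i.i.d. from an unknown law $Q$, and $P(S_k)\ge\rho>0$.*

Campaigns $1,\dots,K$ have been tested, and campaign $0$ has not. The pool may depend on the offer in any way.

**Assumption 2 (Experiments).** *Given the campaigns, the observations $(X_{k,i},W_{k,i},Y_{k,i})$, $1\le k\le K$, $1\le i\le N$, are independent, with a law that depends only on $\omega_k$. The covariate has law $P_{S_k}$. The treatment $W_{k,i}$ is Bernoulli with known probability $p\in(0,1)$, independently of the covariate. The outcome lies in $[0,\sigma]$, where $\sigma\ge1$, and*
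$$\mathbb E[Y_{k,i}\mid\omega_k,X_{k,i},W_{k,i}=1]-\mathbb E[Y_{k,i}\mid\omega_k,X_{k,i},W_{k,i}=0]=\tau(Z_k,X_{k,i}).$$

The displayed identity is the conclusion of HAI's identification theorem. We normalize effects to $[-1,1]$, so a large $\sigma$ describes a weak signal.

The *pseudo-dimension* of a class of functions $g$ is the largest $m$ for which there are points $u_i$ and thresholds $t_i$ such that $(\mathbb 1\{g(u_i)>t_i\})_{i\le m}$ takes all $2^m$ values.

**Assumption 3 (Separate Simplicity).** *The CIF belongs to a known class $\mathcal F$ of functions $\mathcal Z\times\mathcal X\to[-1,1]$ such that:*

1. *for every $x$, the class $\{f(\cdot,x):f\in\mathcal F\}$ has pseudo-dimension at most $d_Z$;*
2. *for every $z$, the class $\{f(z,\cdot):f\in\mathcal F\}$ has pseudo-dimension at most $d_X$;*
3. *$\mathcal F$ has pseudo-dimension at most $D$.*

*The bounds are integers with $1\le d_Z,d_X\le D$, except that $D=\infty$ is allowed.*

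Our main interest is $D=\infty$, which removes the third condition. In the reservation example, take $\mathcal Z=\mathcal X=\{1,\dots,m\}$ and $f(z,x)=\mathbb 1\{z\ge t(x)\}$. Then $d_Z=d_X=1$. The joint pseudo-dimension is at least $m$, because every choice of $t(x)\in\{x,x+1\}$ is nondecreasing.

### 3.2 Performance Metrics

For a campaign $\omega=(z,S)$, a prediction $h:\mathcal X\to[-1,1]$ has loss $\mathcal L_\omega(h;\tau)$, where
$$\mathcal L_\omega(h;f)=\int\big(h(x)-f(z,x)\big)^2\,dP_S(x).$$

Let $\kappa(z)\in[0,1]$ be the known cost of an offer, in outcome units. The best targeting policy is $\pi^\star(z,x)=\mathbb 1\{\tau(z,x)>\kappa(z)\}$. The *regret*, or lost profit, of a policy $\pi$ is
$$\mathcal R_\omega(\pi)=\int|\tau(z,x)-\kappa(z)|\,\mathbb 1\{\pi(z,x)\ne\pi^\star(z,x)\}\,dP_S(x).$$

A *setting* consists of $(\mathcal Z,\mathcal X,P,\mathcal F,\kappa)$. A procedure knows the setting and the parameters, and sees the archive and the target campaign. Define
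$$\mathrm{MSE}_{\rm tested}=\sup_{\text{settings}}\ \inf_{\text{procedures}}\ \sup_{Q,\ \text{outcome laws}}\ \mathbb E\,\mathcal L_{\omega_1}(\widehat h;\tau),$$
where the suprema are subject to Assumptions 1–3.

Replacing $\omega_1$ by $\omega_0$ defines $\mathrm{MSE}_{\rm untested}$. Setting $K=1$ in $\mathrm{MSE}_{\rm tested}$ defines $\mathrm{MSE}_{\rm isolated}$. Replacing loss by regret defines $\mathrm{Reg}_{\rm tested}$ and $\mathrm{Reg}_{\rm untested}$. Throughout, the constants $C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $p$.

### 3.3 A Three-stage Framework

**Stage 1: Scores.** Fix any working outcome models $\mu_w(\omega,x)\in[0,\sigma]$ in advance. As in HAI, form for each observation the doubly robust score
$$\tilde\tau=\mu_1-\mu_0+\frac{W-p}{p(1-p)}(Y-\mu_W).$$
Its conditional mean is $\tau(Z_k,X_{k,i})$, and $|\tilde\tau|\le C\sigma$.

**Stage 2: Pooling over a net.** Measure distance on the full eligible pools:
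$$\|f-g\|_K^2=\frac1K\sum_{k=1}^K\int\big(f(Z_k,x)-g(Z_k,x)\big)^2\,dP_{S_k}(x).$$
An *$\varepsilon$-net* is a maximal subset with pairwise squared distances greater than $\varepsilon$. Every member of the class is within squared distance $\varepsilon$ of such a net.

Choose a net using only the unordered list of tested campaigns, and break later ties in a fixed order. For estimation, minimize $\sum_{k,i}(f(Z_k,X_{k,i})-\tilde\tau_{k,i})^2$ over a net of $\mathcal F$. For targeting, maximize $\sum_{k,i}\pi(Z_k,X_{k,i})(\tilde\tau_{k,i}-\kappa(Z_k))$ over a net of the policy class $\Pi=\{\mathbb 1\{f>\kappa\}:f\in\mathcal F\}$.

**Stage 3: Extension to a new offer.** For each experiment in the second half of the archive, run Stage 2 on that experiment together with the first half. Then predict the new offer from these estimates, using the rule in Lemma App-2. Targeting does not need this stage.

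## 4 Theoretical Guarantees

Define
$$a=\frac{d_Z}{\rho K},\qquad b=\frac{\sigma^2d_X}{N},\qquad c=\frac{\sigma^2D}{KN},\qquad v=\min\Big\{1,\,a,\,\frac DK\Big\}.$$
Let $\psi(u)=u\log(e/u)$ for $0<u\le1$, and $\psi(u)=1$ for $1<u\le\infty$.

### 4.1 Estimation for Tested and Untested Offers

**Theorem 1 (Value of an Archive for Estimation).** *Under Assumptions 1–3, let*
$$r=\min\big\{\psi(b),\ \sqrt{\psi(ab)},\ \psi(c)\big\}.$$
*For all values of the parameters,*
$$\mathrm{MSE}_{\rm isolated}\asymp\psi(b),\qquad \mathrm{MSE}_{\rm tested}\asymp r,\qquad \mathrm{MSE}_{\rm untested}\asymp r+v.$$

The proof is in Web Appendix B. The three terms of $r$ correspond to analyzing experiments separately, using separate simplicity, and using a compact joint model.

The middle term has a simple source. To describe a CIF with squared error $\varepsilon$, it suffices to describe it on about $d_Z/(\rho\varepsilon)$ randomly chosen campaigns. Each costs about $d_X\log(e/\varepsilon)$ bits. Balancing this description length against the $KN$ observations gives $\sqrt{\psi(ab)}$.

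The additional cost of an untested offer is $v$, which does not depend on $N$. In HAI's architecture, fixing $x$ turns the customer representation into a vector of constants. For a given representation dimension, $v$ therefore has a bound that does not involve the size of the customer encoder.

The term $v$ also qualifies HAI's Corollary App-2, whose bound tends to zero as $N$ grows with $K$ fixed. Its derivation treats the $KN$ observations as independent, although each sampled offer is shared by $N$ of them. No such bound holds for untested offers, even for $\tau(z,x)=\pm z/4$ with $z\in\{0,1\}$. This example does not contradict consistency as $K$ grows.

**Corollary 1 (No Joint Bound).** *Under Assumptions 1–3 with $D=\infty$:*

1. *$\mathrm{MSE}_{\rm tested}\asymp\min\{\mathrm{MSE}_{\rm isolated},\mathrm{MSE}_{\rm untested}\}$.*
2. *Let $T=KN$. If $K\ge\sqrt{d_ZT/(\rho\sigma^2d_X)}$, then $\mathrm{MSE}_{\rm untested}$ is at most a constant times its value when each of the $T$ customers has an independently drawn campaign.*

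By the first part, combining an offer's own experiment with the archive has the same worst-case order as using the better source alone. Whenever pooling improves that order, tested and untested offers are equally easy. HAI report a similar pattern for a different metric: their ranking score is 0.47 for both kinds of offers, against 0.11 and 0.02 for separate models. A worst-case theorem does not, of course, explain a particular dataset.

By the second part, with the other parameters fixed, order $\sqrt T$ single-offer tests do as well as an experiment that draws a new variant for every customer.

### 4.2 Targeting for Tested and Untested Offers

**Theorem 2 (Value of an Archive for Targeting).** *Under Assumptions 1–3, let $s=\sqrt{\min\{1,b,ab,c\}}$. Then*
$$s\lesssim\mathrm{Reg}_{\rm tested}\lesssim s\log^{3/2}(e/s),$$
$$s+v\lesssim\mathrm{Reg}_{\rm untested}\lesssim s\log^{3/2}(e/s)+v\log(eK).$$

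The proof is in Web Appendix C. The usual route bounds regret by the square root of mean squared error. When $a\le b\le1$ and $D=\infty$, that route gives roughly $(ab)^{1/4}$. The correct order is $\sqrt{ab}$, up to logarithms.

Neither $s$ nor $v$ changes as $D$ increases beyond $d_Zd_X/\rho$. With unrestricted pools ($\rho=1$), a separately simple class therefore supports targeting as well, up to logarithms, as the worst joint model of dimension $d_Zd_X$. For estimation, the same joint restriction would reduce the tested error from about $\sqrt{ab}$ to about $ab$ when $a\le b\le1$.

The upper bounds for tested offers in both theorems also hold, averaged over experiments, for every fixed list of campaigns. They require no orthogonality of design.

### 4.3 Pooled Least Squares

HAI's second stage minimizes squared error against the scores over the entire model class. Under separate simplicity alone, this can fail.

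**Proposition 1 (No Gain from Unrestricted Pooling).** *For all $K,N,\sigma,p$ and every integer $1\le m\le N$, there is an instance of Assumptions 1–3 with $\rho=1$, $d_Z=2$, $d_X=m+1$, and $D=\infty$ for which the following holds. Even with the true outcome models in the scores, every least squares estimator $\widehat f$ over $\mathcal F$ has expected loss at least $m/(64N)$. The policy $\mathbb 1\{\widehat f>\kappa\}$ has expected regret at least $\sqrt{m/N}/64$. Both statements hold for tested and untested offers.*

The proof is in Web Appendix D. These lower bounds do not depend on $K$, while the errors in Theorems 1 and 2 tend to zero as $K$ grows. In the example, least squares accepts an error on almost every customer in exchange for fitting noise on a few. A net prevents this because it is chosen before the sampled customers are seen. The proposition concerns the estimation principle and makes no claim about HAI's particular network.

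## 5 Conclusion and Future Directions

An archive can be valuable even when no compact model describes all offers. Once there are enough experiments, simplicity in each argument gives an error near the geometric mean of the two ratios $a$ and $b$. Restricted eligibility enters by replacing $K$ with $\rho K$ in $a$.

Several limitations remain. First, the rates are worst-case rates, and particular classes can be easier. Second, we do not claim that the procedures can be computed efficiently. Third, the logarithms in Theorem 2 are not determined. Finally, we assume a correct model class, a known customer distribution, and independent observations. Misspecification, concept shift, and offers chosen in response to earlier outcomes require further analysis.

# Web Appendix

Write $n=KN/\sigma^2$, so that
$$nb=Kd_X,\qquad nab=d_Zd_X/\rho,\qquad nc=D.$$
Loss is at most 4 and regret is at most 2, so upper bounds of order one need no proof.

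## Web Appendix A: Extension across Offers and the Size of Nets

We use two published results.

**Fact 1 (Haussler 1995).** *Let a class of $[-1,1]$-valued functions have pseudo-dimension at most $d$, where $d\ge1$. For any probability measure and $0<\varepsilon\le1$, a subset with pairwise squared $L^2$ distances greater than $\varepsilon$ has log-cardinality at most $Cd\log(e/\varepsilon)$.*

Haussler's bound is for $L^1$. This form follows from $(f-g)^2\le2|f-g|$.

**Fact 2 (Long 1999, Lemmas 15–16; sharpened by Mathiasen et al. 2026).** *Let $H\subseteq\{0,1\}^m$ be nonempty with VC dimension at most $d$, where $d\ge1$. There is a rule that predicts each coordinate of $y\in\{0,1\}^m$ from the others and, for every $y$, makes at most $C(d+\min_{h\in H}\#\{i:h_i\ne y_i\})$ mistakes.*

We first convert Fact 2 to squared loss. Related real-valued bounds appear in Bartlett and Long (1998) and Qian and Xu (2026).

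**Lemma App-1 (Leave-one-out Prediction).** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions with pseudo-dimension at most $d$, where $d\ge1$. There is a prediction rule, symmetric in its training examples, with the following property. Given any examples $(u_i,y_i)_{i\le m}$ with $y_i\in[-1,1]$, let $\widehat y_j\in[-1,1]$ be its prediction at $u_j$ from the other examples. Then, for every $g\in\mathcal G$,*
$$\sum_j(\widehat y_j-g(u_j))^2\le C\Big(d+\sum_j(y_j-g(u_j))^2\Big).$$

*Proof.* For $(t,w)\in[-1,1]\times(0,1]$, let $I(t,w)=\{i:|y_i-t|\ge w\}$. Apply Fact 2 on the coordinates $I(t,w)\cup\{j\}$, with the class $\{\mathbb 1\{g>t\}:g\in\mathcal G\}$ and labels $\mathbb 1\{y_i>t\}$. This gives a prediction $\beta_j(t,w)$ for coordinate $j$ that does not depend on $y_j$. Define
$$\Lambda_j(y)=\operatorname{area}\big\{(t,w):|y-t|\ge w,\ \beta_j(t,w)\ne\mathbb 1\{y>t\}\big\}.$$
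Let $\widehat y_j$ be the smallest minimizer of this continuous function on $[-1,1]$.

For $y<y'$, the triangle $\{y+w\le t\le y'-w\}$ has area $(y'-y)^2/4$. Each of its points is counted in $\Lambda_j(y)$ or in $\Lambda_j(y')$. Hence
$$(\widehat y_j-y_j)^2\le4\big(\Lambda_j(\widehat y_j)+\Lambda_j(y_j)\big)\le8\Lambda_j(y_j).$$

For fixed $(t,w)$, all indices $j\in I(t,w)$ use the same coordinates, so Fact 2 bounds their total mistakes. The set of $(t,w)$ for which $i\in I(t,w)$ and $\mathbb 1\{y_i>t\}\ne\mathbb 1\{g(u_i)>t\}$ has area at most $(y_i-g(u_i))^2/2$. Integrating gives
$$\sum_j\Lambda_j(y_j)\le C\Big(2d+\tfrac12\sum_i(y_i-g(u_i))^2\Big).$$

The claimed inequality follows from $(\widehat y_j-g(u_j))^2\le2(\widehat y_j-y_j)^2+2(y_j-g(u_j))^2$. Finally, average the predictions over all orderings of the $m$ points. This makes the rule symmetric and preserves the inequality by convexity. ∎

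**Lemma App-2 (Extension).** *Let $\mathcal F$ satisfy the dimension bounds in Assumption 3. There is a deterministic rule that maps pairs $(\omega_k,h_k)_{k=1}^m$, where $h_k:\mathcal X\to[-1,1]$, and a campaign $\omega_0$ to a prediction $\widehat h$ with the following property. If $(\omega_k,h_k)_{k=0}^m$ are i.i.d. and all pools have mass at least $\rho$, then for every $f\in\mathcal F$,*
$$\mathbb E\,\mathcal L_{\omega_0}(\widehat h;f)\le C_0\Big(\frac{\min\{d_Z/\rho,D\}}{m+1}+\mathbb E\,\mathcal L_{\omega_0}(h_0;f)\Big),$$
*where $C_0\ge1$ is universal.*

*Proof.* Suppose first that $d_Z/\rho\le D$. Say that a campaign has level $j$ if $2^j\le1/P(S)<2^{j+1}$.

For $x\in S_0$, apply Lemma App-1 to the class $\{f(\cdot,x):f\in\mathcal F\}$. Use the examples $(Z_k,h_k(x))$ from campaigns that have the level of $\omega_0$ and whose pools contain $x$. Let $\widehat h(x)$ be the prediction at $Z_0$, and set $\widehat h=0$ outside $S_0$.

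Let $\widehat h_k$ be the corresponding prediction for $\omega_k$ from the other $m$ pairs. Fix $x$ and $j$, and let $I\subseteq\{0,\dots,m\}$ index the level-$j$ campaigns whose pools contain $x$. Lemma App-1 gives
$$\sum_{k\in I}\frac{(\widehat h_k(x)-f(Z_k,x))^2}{P(S_k)}\le C2^{j+1}d_Z+2C\sum_{k\in I}\frac{(h_k(x)-f(Z_k,x))^2}{P(S_k)}.$$
Over the possible levels, $\sum_j2^{j+1}\le4/\rho$. Summing over levels and integrating against $P$ yields
$$\sum_{k=0}^m\mathcal L_{\omega_k}(\widehat h_k;f)\le\frac{4Cd_Z}\rho+2C\sum_{k=0}^m\mathcal L_{\omega_k}(h_k;f).$$
The claim follows by taking expectations and using exchangeability.

If $D<d_Z/\rho$, draw $X_k\sim P_{S_k}$ independently. Apply Lemma App-1 to $\mathcal F$, with examples $((Z_k,X_k),h_k(X_k))$ and query $(Z_0,x)$. Exchangeability gives the bound with $D$. Averaging the prediction over $X_1,\dots,X_m$ makes the rule deterministic and cannot increase its expected loss. ∎

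The next proof turns a learning rule into a packing bound, an idea used by Benedek and Itai (1991) and Coregliano and Malliaris (2025).

**Lemma App-3 (Size of Nets).** *Let $\mathcal F$ satisfy the dimension bounds in Assumption 3. Fix any $K$ campaigns with pools of mass at least $\rho$. For $0<\varepsilon\le1$, every $\varepsilon$-net $\mathcal F_\varepsilon$ satisfies*
$$\log|\mathcal F_\varepsilon|\lesssim n\min\{b,\ ab/\varepsilon,\ c\}\log(e/\varepsilon).$$

*Proof.* The bound with $nc=D$ is Fact 1.

For each campaign $\omega=(z,S)$, Fact 1 supplies a set of log-cardinality at most $Cd_X\log(e/\eta)$ that approximates every $f(z,\cdot)$. Choose $h^f_\omega$ in this set with $\mathcal L_\omega(h^f_\omega;f)\le\eta$.

Take $\eta=\varepsilon/4$. Two functions with the same approximations on all $K$ campaigns are within squared distance $\varepsilon$. Distinct members of the net therefore have different lists of approximations. This proves the bound with $nb=Kd_X$.

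For the remaining bound, take $\eta=\varepsilon/(16C_0)$ and $m=\lceil d_Z/(\rho\eta)\rceil$. Draw $m$ campaigns uniformly with replacement from the given list. Encode $f$ by its approximations on these campaigns, and reconstruct it on every campaign using Lemma App-2.

The reconstruction has expected squared distance at most $2C_0\eta=\varepsilon/8$ from $f$, where distance is averaged over the $K$ campaigns. By Markov's inequality, the squared distance is at most $\varepsilon/4$ with probability at least $1/2$. Some single draw therefore achieves this accuracy for at least half of $\mathcal F_\varepsilon$.

Those functions have distinct encodings, since two with the same reconstruction would be within squared distance $\varepsilon$. Thus
$$\log|\mathcal F_\varepsilon|\le\log2+Cmd_X\log(e/\eta)\lesssim\frac{d_Zd_X}{\rho\varepsilon}\log(e/\varepsilon).\qquad∎$$

## Web Appendix B: Proofs of Theorem 1 and Corollary 1

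When $K=1$, we have $a\ge1$ and $c\ge b$, so $r=\psi(b)$. It therefore suffices to prove the tested and untested statements.

### B.1 Upper Bound for Tested Offers

Assume $r<1$ and condition on the campaigns. Let $\widehat f$ be the least squares estimator over an $r$-net $\mathcal F_r$. For one observation, put $\Delta=f-\tau$ and
$$V(f)=(f-\tilde\tau)^2-(\tau-\tilde\tau)^2=\Delta^2-2\Delta(\tilde\tau-\tau).$$
Then $\mathbb EV=\mathbb E\Delta^2$, $|V|\le C\sigma$, and $\mathbb EV^2\le C\sigma^2\mathbb E\Delta^2$.

Take $\lambda=1/(C'\sigma^2)$ with $C'$ sufficiently large. The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{-\lambda V}\le e^{-\lambda\mathbb E\Delta^2/2}$. By independence and Jensen's inequality,
$$\mathbb E\max_{f\in\mathcal F_r}\Big[\frac{KN}2\|f-\tau\|_K^2-\sum_{k,i}V_{k,i}(f)\Big]\le\frac{\log|\mathcal F_r|}\lambda.$$

Some fixed member of the net is within squared distance $r$ of $\tau$. Comparison with that member gives $\mathbb E\sum_{k,i}V_{k,i}(\widehat f)\le KNr$. Lemma App-3 now yields
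$$\mathbb E\|\widehat f-\tau\|_K^2\lesssim r+\min\{b,ab/r,c\}\log(e/r).$$

The last term is at most $r$. Indeed, if $r=\psi(b)$, then $r\ge b$ and $b\log(e/r)\le r$. The same argument applies to $c$. If $r^2=\psi(ab)$, then $r\ge ab$ and $ab\log(e/r)\le r^2$.

Finally, the estimator is symmetric in the experiments. Hence, unconditionally,
$$\mathbb E\,\mathcal L_{\omega_1}(\widehat f(Z_1,\cdot);\tau)=\mathbb E\|\widehat f-\tau\|_K^2\lesssim r.$$

### B.2 Upper Bound for Untested Offers

Set aside the first $\lfloor K/2\rfloor$ experiments. For each remaining experiment $k$, apply the estimator of B.1 to these experiments together with $k$. Let $h_k$ be its prediction for $\omega_k$. For the analysis only, define $h_0$ in the same way from a hypothetical experiment on $\omega_0$.

Each fit uses at least $K/2$ experiments. Since $\psi$ is nondecreasing and $\psi(2u)\le2\psi(u)$, we have $\mathbb E\,\mathcal L_{\omega_0}(h_0;\tau)\lesssim r$.

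Conditional on the experiments set aside, the pairs $(\omega_k,h_k)$ are i.i.d. Lemma App-2, with $m=\lceil K/2\rceil$, gives expected loss at most $C(r+v)$. The rule does not use $h_0$.

### B.3 A Common Layout for the Lower Bounds

For effects in $[-1/4,1/4]$, let $Y/\sigma$ be Bernoulli with mean $1/2+W\tau/\sigma$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence shows that one observation under effects $t$ and $t'$ satisfies
$$\mathrm{KL}\le6(t-t')^2/\sigma^2.\tag{App-1}$$

Fix an integer $L\ge1$ and let $G=\lfloor1/\rho\rfloor\ge1/(2\rho)$. Let $P$ be uniform on $G$ *segments*, each consisting of $d_X$ *blocks* of $2L$ customer types. Take
$$M=\min\{Gd_ZL,\ \lfloor D/d_X\rfloor\}\ge1$$
offers. Divide them into groups of at most $L$, and assign at most $d_Z$ groups to each segment. An offer's pool is its segment, and $Q$ is uniform on these $M$ campaigns.

Condition on the target campaign, tested or untested, and fix one block of its pool. Let $\nu$ count observations of the target offer in that block. The expected number of experiments on this offer is at most $1+K/M$. Since $\lfloor D/d_X\rfloor\ge D/(2d_X)$,
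$$\frac{\mathbb E\nu}{\sigma^2}\le\frac1b\Big(1+\frac KM\Big)\le\frac1b+\frac2{abL}+\frac2c.\tag{App-2}$$

### B.4 The Lower Bound $r$

We use the following elementary implication:
$$0<t\le\psi(u)\quad\Longrightarrow\quad t/u\le2\log(e/t).\tag{App-3}$$
It is immediate for $u\ge1$. For $u<1$, it follows from
$$t/u\le\log(e/t)+\log(t/u)\le\log(e/t)+t/(2u).$$

Use the layout with $L=\lceil16/r\rceil$. Let $\mathcal F$ contain all functions of the following form. Each offer has effect $1/4$ on exactly one type in each block of its pool, and zero elsewhere. Offers in the same group affect different types.

Such a function has $d_X$ nonzero entries per offer, at most $d_Z$ per type, and at most $D$ in total. A $\{0,1/4\}$-valued class whose members have at most $d$ nonzero entries has pseudo-dimension at most $d$. Assumption 3 therefore holds.

Apply (App-3) to $(r,b)$, $(r^2,ab)$, and $(r,c)$. Then (App-2) gives
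$$\frac{\mathbb E\nu}{\sigma^2L}\le\Big(\frac18+\frac1{32}+\frac14\Big)\log(e/r)\le\frac12\log L.$$

Draw $\tau$ uniformly from $\mathcal F$. Let $J$ be the type affected by the target offer in the fixed block. Condition on all campaigns, all covariates, and the affected types for every other offer–block pair. Then $J$ is uniform on more than $L$ types.

Compare each possible law of the data with the law under which the target offer has no effect in this block. By (App-1), the average divergence is at most $\nu/(2\sigma^2L)$. This average bounds the conditional mutual information between $J$ and the data. Fano's inequality, averaged over the conditioning, shows that every estimator $\widehat J$ satisfies
$$\mathbb P(\widehat J\ne J)\ge1-\frac{\frac14\log L+\log2}{\log L}\ge\frac12.$$

Given a prediction $\widehat h$, let $\widehat J$ maximize it over the block. If $\widehat J\ne J$, then
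$$\widehat h(\widehat J)^2+\big(\widehat h(J)-\tfrac14\big)^2\ge\tfrac1{32}.$$
Each type has mass $1/(2Ld_X)$ in the pool. Summing over the $d_X$ blocks gives expected loss at least $1/(128L)\gtrsim r$, for either kind of target.

### B.5 The Lower Bound $v$

Take $G$ equally likely customer types and $M'=\min\{Gd_Z,D\}$ offers. Assign at most $d_Z$ offers to each type, and let that type be their pool. Each offer has an arbitrary effect $\pm1/4$ on its pool and zero elsewhere. Add one inactive offer, with effect zero and pool $\mathcal X$. This class satisfies Assumption 3.

Give each active offer probability $q=1/(2\max\{M',K\})$, and give the remaining probability to the inactive offer. The new offer is active and absent from the archive with probability
$$M'q(1-q)^K\ge\tfrac14\min\{1,M'/K\}\ge v/8.$$

Draw the signs independently and uniformly. On this event, the target's sign is independent of the data, so the conditional expected loss is at least $1/16$. With $\kappa=0$, the conditional expected regret is at least $1/8$. Thus
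$$\mathrm{MSE}_{\rm untested}\gtrsim v,\qquad\mathrm{Reg}_{\rm untested}\gtrsim v.$$
Together with B.1, B.2, and B.4, this proves Theorem 1. ∎

### B.6 Proof of Corollary 1

For the first part, we must show that $\min\{\psi(b),r+v\}\asymp r$. This is clear if $r=\psi(b)$.

Otherwise $r^2=\psi(ab)<\psi(b)^2\le\psi(b)$, so $a<1$ and $ab<1$. If $a>r$, the identity $r^2=ab\log(e/(ab))$ would give
$$r>b\log(e/(ab))\ge\psi(b),$$
a contradiction. Hence $v\le a\le r$, as required.

For the second part, $u=ab=\sigma^2d_Zd_X/(\rho T)$ is the same in both designs. With one customer per campaign, $b\ge1$, so the error is at least of order $\sqrt{\psi(u)}$.

The condition on $K$ is equivalent to $a\le b$. It gives $v\le\min\{1,\sqrt u\}\le\sqrt{\psi(u)}$, and therefore $r+v\le2\sqrt{\psi(u)}$. ∎

## Web Appendix C: Proof of Theorem 2

### C.1 Upper Bound for Tested Offers

Assume $s<1$ and condition on the campaigns. The class $\Pi$ contains $\pi^\star$ and inherits the three dimension bounds of $\mathcal F$.

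Put $J=\lceil\log_2(1/s)\rceil$, and let $\Pi_j$ be a $2^{-j}$-net for $0\le j\le J$. The net $\Pi_0$ is a singleton. For $j\ge1$, Lemma App-3 gives
$$H_j:=\log|\Pi_j|\lesssim ns^22^jj.$$

Define
$$\widehat U(\pi)=\frac1{KN}\sum_{k,i}\pi(Z_k,X_{k,i})\big(\tilde\tau_{k,i}-\kappa(Z_k)\big),$$
and let $U(\pi)$ be its mean. Let $\widehat\pi$ maximize $\widehat U$ over $\Pi_J$. Its average regret on the tested campaigns is $U(\pi^\star)-U(\widehat\pi)$.

Some fixed member of $\Pi_J$ disagrees with $\pi^\star$ on mass at most $s$, and so has average regret at most $2s$. Comparison with that member gives
$$\mathbb E[U(\pi^\star)-U(\widehat\pi)]\le2s+\mathbb E\max_{\pi\in\Pi_J}(\widehat U-U)(\pi).$$

Link each member of $\Pi_j$ to a member of $\Pi_{j-1}$ within squared distance $2^{1-j}$. Along a link, the increment of $\widehat U-U$ is a sum of independent centered variables. Each is bounded by $C\sigma/(KN)\le C/n$, and their total variance is at most $C2^{-j}/n$.

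Bernstein's maximal inequality (Boucheron et al. 2013, Chapter 2) bounds the expected maximum of $e^H$ such sums, with variance at most $\Sigma$ and terms bounded by $B$, by $C(\sqrt{\Sigma H}+BH)$. The value at $\Pi_0$ has mean zero. Summing over levels gives
$$\mathbb E\max_{\Pi_J}(\widehat U-U)\lesssim\sum_{j=1}^J\Big(\sqrt{\frac{2^{-j}H_j}n}+\frac{H_j}n\Big)\lesssim\sum_{j=1}^J\big(s\sqrt j+s^22^jj\big)\lesssim sJ^{3/2}.$$
Symmetry in the experiments gives the bound for $\omega_1$.

### C.2 Upper Bound for Untested Offers

We use a standard offset symmetrization argument (see Liang et al. 2015).

**Lemma App-4.** *Let $\xi_1,\dots,\xi_K$ be i.i.d. on a finite set, let $0\le\varphi\le B$, and let $\mathcal A$ be a family of subsets with VC dimension at most $d$. Then*
$$\mathbb E\max_{A\in\mathcal A}\Big[\mathbb E(\varphi\mathbb 1_A)(\xi_1)-\frac2K\sum_k(\varphi\mathbb 1_A)(\xi_k)\Big]\le\frac{9Bd\log(2K+1)}{4K}.$$

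*Proof.* Let $\ell_k=(\varphi\mathbb 1_A)(\xi_k)$, and define $\ell_k'$ from an independent copy of the sample. By Jensen's inequality and symmetry, the left side is at most
$$\frac1K\mathbb E\max_A\sum_k\Big[\tfrac32\epsilon_k(\ell_k'-\ell_k)-\tfrac12(\ell_k'+\ell_k)\Big],$$
where the $\epsilon_k$ are independent uniform signs.

Condition on both samples. Since $(\ell_k'-\ell_k)^2\le B(\ell_k'+\ell_k)$, each sum has moment generating function at most one at $\lambda=4/(9B)$. By Sauer's lemma there are at most $(2K+1)^d$ distinct sums. Their expected maximum is therefore at most $d\log(2K+1)/\lambda$. ∎

Use the policy $\widehat\pi$ from C.1, which is defined for every offer. Put
$$\Gamma=\max_{\pi\in\Pi}\Big[\int\mathcal R_\omega(\pi)\,dQ(\omega)-\frac2K\sum_k\mathcal R_{\omega_k}(\pi)\Big].$$
The expected untested regret is at most twice the expected tested regret plus $\mathbb E\Gamma$. We bound $\mathbb E\Gamma$ in two ways.

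First, fix $x$ and apply Lemma App-4 with $\xi_k=\omega_k$ and
$$\varphi(z,S)=|\tau(z,x)-\kappa(z)|\frac{\mathbb 1\{x\in S\}}{P(S)}\le\frac2\rho.$$
The sets $\{(z,S):\pi(z,x)\ne\pi^\star(z,x)\}$, $\pi\in\Pi$, have VC dimension at most $d_Z$. Integrate over $x\sim P$, bounding the maximum of the integrals by the integral of the maxima. This gives $\mathbb E\Gamma\lesssim a\log(eK)$.

Second, if $D<\infty$, apply the lemma with $\xi_k=(\omega_k,X_{k,1})$, $\varphi=|\tau-\kappa|\le2$, and the sets $\{\pi\ne\pi^\star\}$. Jensen's inequality, conditional on the campaigns, gives $\mathbb E\Gamma\lesssim(D/K)\log(eK)$.

These two bounds and the trivial bound on regret prove the upper bound.

### C.3 Lower Bounds

Use the layout of B.3 with $L=1$ and $\kappa=0$. Let $\gamma=s/16$. Each offer has a constant effect $\pm\gamma$ on each block of its pool, with unrestricted signs, and zero effect elsewhere.

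There are $d_X$ free signs per offer, at most $d_Z$ per customer type, and at most $D$ in total. Assumption 3 therefore holds.

Draw the signs independently and uniformly. Fix a block of the target offer, and condition on the campaigns, the covariates, and all other signs. By (App-1) and Pinsker's inequality, the two possible laws of the data have total variation distance at most $\sqrt{12\gamma^2\nu/\sigma^2}$.

By (App-2), $\mathbb E\nu/\sigma^2\le5/s^2$. The expected total variation distance is thus at most $\sqrt{60}/16<1/2$. Every targeting decision in the block is consequently wrong with probability at least $1/4$, at a cost of $\gamma$.

The expected regret is at least $s/64$ for either kind of target. The additional lower bound $v$ was proved in B.5. ∎

## Web Appendix D: Proof of Proposition 1

The construction adapts the permutation-graph example of Holzman et al. (2026).

Let offers and customer types be uniform, with every customer eligible. Choose $\mathcal Z$ and $\mathcal X$ so large that $|\mathcal X|\ge2m$ and, with probability at least $1/2$, all sampled offers are distinct and all sampled types are distinct.

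Let $\tau=0$ and let $Y/\sigma$ be a fair coin. With the true outcome models $\mu_w=\sigma/2$, the scores are independent, symmetric about zero, and independent of the offers and types. Their absolute values are at least $1/2$.

Put $\theta=\frac14\sqrt{m/N}$ and $\kappa=\theta/2$. Let $\mathcal F$ contain the zero function and all functions that equal $\theta$ except on a set of exceptional pairs, where their values are $\pm1/2$. Allow at most $m$ exceptions per offer and at most one per type.

A class whose members differ from $\theta$ at no more than $d$ points has pseudo-dimension at most $d$. Indeed, reversing every comparison made by the constant $\theta$ requires an exception at every point. Adding one function raises pseudo-dimension by at most one. Thus $d_X=m+1$ and $d_Z=2$ are valid bounds.

When the sampled offers and types are distinct, consider the function with exceptions at the first $m$ observations of each experiment. Give each exception the sign of its score. The squared error of this function, minus that of the zero function, is at most
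$$-\frac{Km}4+KN\theta^2-2\theta\sum_{k,\ i>m}\tilde\tau_{k,i}=-\frac{3Km}{16}-2\theta\sum_{k,\ i>m}\tilde\tau_{k,i}.$$
By symmetry, this is negative with conditional probability at least $1/2$. With probability at least $1/4$, therefore, no least squares solution is the zero function.

Every other member of $\mathcal F$ has absolute value at least $\theta$ everywhere, so its loss is at least $\theta^2$ on every campaign. Its policy treats at least half of the customers for every offer, losing $\theta/2$ on each. The expected loss is at least $\theta^2/4=m/(64N)$, and the expected regret is at least $\theta/16=\sqrt{m/N}/64$. ∎
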